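# Sharp Bounds for Learning a Vertex by Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of distance queries needed to find a hidden vertex in a known graph. Fraiman and Ben-David gave a bound of order diameter times degree. We show that in a strongly connected digraph of out-degree at most $D\ge2$, every class of $N$ vertices is learnable with $\lfloor D\log_\mu N\rfloor+2$ queries, where $\mu>1$ satisfies $\mu+1/\mu=D+1$. For every $D$ and infinitely many $N$, this is optimal to within one query. The upper bound also holds in undirected graphs of degree at most $D+1$.

We then remove the dependence on the degree in graphs with an excluded minor. There $O(U\log N/\log U)$ queries suffice, where $U$ is the uniform-set lower bound of Fraiman and Ben-David. Finally, we give a nearly optimal logarithmic bound for learning by relative distances, valid in directed graphs as well.

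## 1 Introduction

In the *Learning By Distances* (LBD) model of Ben-David, Itai and Kushilevitz [BIK], a student names points of a metric space and is told how far they are from a hidden target. Fraiman and Ben-David [FB] studied the complexity of this process. Their general theorem on graphs (Theorem 9 there) says that a vertex of a connected graph, or of a strongly connected digraph, can be learned with $O(PD)$ queries. Here $P$ is the diameter and $D$ is the maximal degree or out-degree. They obtained the same bound in their *Relative Distances* (RD) model. Their general lower bound (Theorem 4 there) is the size $U$ of a largest *uniform* set of concepts.

The undirected problem is now studied under the name *sequential metric dimension* [Se, OT]. For $n$ vertices and degree $\Delta$, a bound of $O(\Delta\log n)$ follows from the ball search of Kim et al. [KKN].

The work closest to ours concerns searching an acyclic digraph of out-degree $D$ by reachability tests.

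- The order of the worst case is $D\log_D n$ [LMNT]. Bounds of this form go back to the greedy ordering of Moshkov [Mo] and Hegedűs [He].
- Courtiel, Dorbec and Lecoq [CDL] obtained the sharp rate $\log_\varphi n$ for $D=2$, where $\varphi$ is the golden ratio. For general $D$ they proved the bound $\log_{1+1/D}n$.
- For edge queries in trees of degree $\Delta$, Emamjomeh-Zadeh, Kempe and Singhal [EKS] proved the upper bound $1+\frac{\Delta-1}{\log_2(\Delta+1)-1}\log_2 n$. They quote the lower bound $(\Delta-1)\log_\Delta n$ of Ben-Asher and Farchi.

Distance queries can simulate reachability tests in the graph of shortest paths. So the order $D\log_D n$ for LBD follows from this work, and we do not claim it as new.

We determine the exact constant for every out-degree. Put

$$\mu=\frac{D+1+\sqrt{(D+1)^2-4}}{2}.$$

In section 3 we prove a general bound for reachability tests. In section 4 we deduce our main result: **$\lfloor D\log_\mu N\rfloor+2$ distance queries suffice for any class of $N$ vertices, and $\lfloor D\log_\mu N\rfloor+1$ can be necessary.** The same argument gives the exact leading constant, for every degree, in the search problems of [CDL] and [EKS]. To our knowledge it was previously known only in the golden ratio case.

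In section 5 we replace the degree by the lower bound itself. In planar graphs, and in any class with an excluded minor, the complexity of every concept class lies between $U$ and $O(U\log N/\log U)$. The parameter $U$ never exceeds $\Delta+1$, and it may be much smaller.

In section 6 we give a logarithmic bound for the RD model in all strongly connected digraphs of bounded out-degree. In section 7 we compare the bounds and state the gaps that remain.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a finite connected undirected graph or a strongly connected digraph, with $n$ vertices. Edges have positive lengths $\ell(u,v)$; the setting of [FB] is that of unit lengths. The length of a shortest path from $u$ to $v$ is $d(u,v)$. A *concept class* is a non-empty set $C\subseteq V$, and $N=|C|$. The student knows $G$ and $C$, and looks for a target $t\in C$.

An LBD query is a vertex $v\in V$. The answer is SUCCESS if $v=t$, and $d(v,t)$ otherwise. As in the graph results of [FB], the teacher is accurate.

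**Definition 1** [FB] *A set $A\subseteq C$ is* uniform *if, for every $v\in V$, all members of $A$ but at most one have the same distance from $v$. The largest size of a uniform set is $U(G,C)$.*

### 2.1 The Measure of Complexity

Let $Q(G,C)$ be the least number of LBD queries with which a deterministic student obtains SUCCESS for every target. The successful query is counted.

The teacher can answer each query so as to exclude at most one member of a given uniform set. This gives the bound $Q(G,C)\ge U(G,C)$ of [FB].

For an integer $D\ge2$ we define $\mu$ as above and put $\lambda=\mu^{1/D}$. Thus

$$\mu+1/\mu=D+1,\qquad D<\mu<D+1,\qquad \log_\lambda N=D\log_\mu N .$$

## 3 A General Bound on the Number of Tests

In this section we consider a search problem with yes/no answers.

**Definition 2** *Let $H$ be a finite acyclic digraph in which every vertex is reachable from a root. The* cone *$K(v)$ is the set of sinks reachable from $v$ (a sink reaches itself). The* test *at $v$ asks whether a hidden sink lies in $K(v)$. For a set $X$ of sinks, $X\cap K(v)$ is the* trace *of $v$ on $X$.*

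**Theorem 1** *Suppose that the root of $H$ has out-degree at most $D+1$, and that every other vertex has out-degree at most $D$. Then a hidden member of a known set $X$ of sinks can be identified with $\lfloor D\log_\mu|X|\rfloor$ tests.*

The proof keeps track of two numbers: the size of the candidate set, and the size of its smallest trace that holds a majority. The following numerical lemma, proved in the appendix, controls their evolution.

**Lemma 1** *There is a set $\Omega\subseteq\{(y,x):y\ge1,\ x\ge\lambda\}$ with the following properties.*

1. *$\Omega$ contains $(1,2)$ and is closed under increasing either coordinate.*
2. *If $(y,x)\in\Omega$ and $j\in\{1,\dots,D-1\}$, then $\Omega$ contains*
$$F_j(y,x)=\lambda^{-j}\Big((j-1)y+x,\ \max\{(j-1)y+x+1,\ jy+\lambda\}\Big).$$

**Proof of Theorem 1** For non-empty $X$, let $y(X)$ be the least size of a trace on $X$ with more than $|X|/2$ elements. Call $X$ *$q$-heavy* if $\lambda^{-q}(y(X),|X|)\in\Omega$, and *$q$-light* otherwise. We use two facts.

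(a) If $|X|<\lambda^{q+1}$, then $X$ is $q$-light.

(b) If $R$ is $m$-heavy and $Y$ is a trace on $R$ with $|Y|\ge\lambda^m$, then $\lambda^{-m}(|Y|,|R|)\in\Omega$.

Fact (a) is immediate. In (b), either $|Y|>|R|/2$, so that $|Y|\ge y(R)$, or the point is coordinatewise at least $(1,2)$.

By (a), it suffices to prove that a $q$-light set can be searched with $q$ tests. We use induction on $q\ge0$. A set with at least two elements is $0$-heavy, which settles $q=0$. Let $q\ge1$, and let $X$ be $q$-light with $|X|\ge2$.

Choose $v$ whose trace has size $y(X)$, such that no out-neighbor of $v$ has the same trace. Since $y(X)\ge2$, the vertex $v$ is not a sink. If $y(X)<\lambda^q$, test $v$; both outcomes are $(q-1)$-light by (a). So assume $y(X)\ge\lambda^q$. As $X$ is $q$-light, this forces $|X|<2\lambda^q$.

*The pieces.* Order the out-neighbors $u_1,u_2,\dots$ of $v$ greedily, choosing $u_i$ to maximize the size of

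$$Y_i=(X\cap K(u_i))\setminus(Y_1\cup\dots\cup Y_{i-1}).$$

Then $|Y_1|\ge|Y_2|\ge\cdots$. These sets and $Z=X\setminus K(v)$ partition $X$. By the choice of $v$, each has size at most $|X|/2<\lambda^q$. At most $D+1$ of them are non-empty, since $Z=\emptyset$ when $v$ is the root.

List the non-empty ones as $P_1,\dots,P_k$ in non-increasing order of size, keeping the order of the $Y_i$. Put $R_j=X\setminus(P_1\cup\dots\cup P_j)$. If the target is known to lie in $R_{i-1}$, one test decides whether it lies in $P_i$.

Call an index $i\le k-1$ *large* if $|P_i|\ge\lambda^{q-i+1}$. The index $1$ is not large. If $i$ is not large, then $i\le q$ because $P_i\ne\emptyset$, and $P_i$ is $(q-i)$-light by (a). Hence a target that the $i$-th test places in $P_i$ is found within $q$ tests in all.

If no index is large, test $P_1,\dots,P_{k-1}$ in turn. This also handles $P_k$, since $|P_k|\le|P_{k-1}|$.

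Otherwise let $j+1$ be the first large index. Then $1\le j\le D-1$ and $m=q-j\ge0$. If $R_j$ is $m$-light, test $P_1,\dots,P_j$ in turn and apply the induction hypothesis. So assume that $R_j$ is $m$-heavy. In particular, $|R_j|\ge\lambda^{m+1}$.

*Case 1: $P_{j+1}\ne Z$.* Then $P_{j+1}$ is a trace on $R_j$. By (b), the point $(y,x)=\lambda^{-m}(|P_{j+1}|,|R_j|)$ lies in $\Omega$. Since the pieces are sorted,

$$|X|\ge(jy+x)\lambda^m,\qquad y(X)=|X|-|Z|\ge|X|-|P_1|\ge((j-1)y+x)\lambda^m .$$

As $y\ge1$ and $x\ge\lambda$, the point $\lambda^{-q}(y(X),|X|)$ is coordinatewise at least $F_j(y,x)$. So $X$ is $q$-heavy, and this case cannot occur.

*Case 2: $P_{j+1}=Z$.* Then $P_i=Y_i$ for $i\le j$. We change the order, and test $Y_1,\dots,Y_{j-1},Z$ in turn. The piece $Z$ is $m$-light, because $|Z|\le|Y_j|<\lambda^{m+1}$. It remains to show that $R'=Y_j\cup Y_{j+1}\cup\cdots$ is $m$-light.

Suppose it is not. The set $Y_j$ is a trace on $R'$, and $|Y_j|\ge|Z|\ge\lambda^m$. By (b), the point $(y,x)=\lambda^{-m}(|Y_j|,|R'|)$ lies in $\Omega$. Now

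$$\begin{aligned}
y(X)&=|Y_1|+\dots+|Y_{j-1}|+|R'|\ \ge\ ((j-1)y+x)\lambda^m,\\
|X|&=y(X)+|Z|\ \ge\ ((j-1)y+x+1)\lambda^m,\\
|X|&=|Y_1|+\dots+|Y_j|+|R_j|\ \ge\ (jy+\lambda)\lambda^m .
\end{aligned}$$

By Lemma 1, $X$ is $q$-heavy, a contradiction. □

## 4 Learning a Vertex in a Graph

In this section we construct the hard instances, and then apply Theorem 1 to distance queries.

### 4.1 Lower Bounds

Put $a_s=D-1$ for even $s$, and $a_s=1$ for odd $s$.

**Definition 3** *Let $T_{-1}=T_0$ be a fixed rooted tree. For $s\ge0$, the tree $T_{s+1}$ has a new root whose subtrees are $a_s$ copies of $T_s$ and one copy of $T_{s-1}$. Edges are directed away from the root. The leaf set of a copy of $T_s$ is a cone of* type $s$.

For $D=2$ these are Fibonacci trees, as in [CDL]. Call a family of disjoint cones a *star* if, for every cone $K$, either $K$ or its complement meets at most one member of the family. Any two disjoint cones form a star. Deleting a member, or replacing it by a cone inside it, preserves the property.

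**Lemma 2** *Consider a star made of $b\ge1$ cones of type $s\ge0$ and one further cone of type $s-1$. The teacher can answer any $a_0+\dots+a_{s-1}+b-1$ adaptive tests so that all elements of some two disjoint cones of type $0$ inside the star remain consistent with the answers.*

**Proof** We use induction on $s$ and, for fixed $s$, on $b$. The case $s=0$, $b=1$ is trivial.

Let $b\ge2$. The first test has an answer that keeps all members but one intact. If the discarded member is the one of type $s-1$, shrink one of the other $b$ members to a cone of type $s-1$. In either case we have a star with parameters $(s,b-1)$.

Let $b=1$ and $s\ge1$. Replace the member of type $s$ by the cones of the children of its root. The result is a star. Indeed, a cone that contains the replaced member has a complement meeting at most one member, and every other cone meets at most one member. The new parameters are $(s-1,a_{s-1}+1)$, and they give the same number of tests. □

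**Theorem 2** *For every $D\ge2$ and infinitely many $N$, there are a strongly connected digraph $G$, with unit lengths and out-degree at most $D$, and a class $C$ of size $N$ such that*

$$Q(G,C)\ge\lfloor D\log_\mu N\rfloor+1 .$$

**Proof** Let $T_0$ be a single vertex, and let $N_i$ be the number of leaves of $T_{2i}$. The definition gives $N_0=1$, $N_1=D+1$ and $N_{i+1}=(D+1)N_i-N_{i-1}$. Hence

$$N_i=\frac{\mu^{i+1}-\mu^{-i-1}}{\mu-\mu^{-1}},\qquad \mu^i\le N_i<\Big(1+\frac1{\mu^2-1}\Big)\mu^i<\lambda\mu^i .$$

The last step uses $\mu^2-1\ge2D$ and $(1+\frac1{2D})^D<\sqrt e<\mu$. Therefore $\lfloor D\log_\mu N_i\rfloor=iD$.

Fix $i\ge1$. Subdivide the arcs entering the leaves of $T_{2i}$ so that all leaves have depth $p=2i$. This creates no new cones. Add an arc from every leaf to the root, and let $C$ be the set of leaves.

For $v$ of depth $e$ and $t\in C$, the distance $d(v,t)$ equals $p-e$ if $t$ is in the cone of $v$ in the tree. Otherwise it equals $2p-e+1$. So a distance query reveals only the outcome of one test.

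The two subtrees of the root give a star with $s=2i-1$ and $b=1$. By Lemma 2, two candidates survive $iD-1$ queries. One of them differs from the next query, so $Q(G,C)\ge iD+1$. □

**Example 1** Let $C$ be the set of leaves of the undirected full $b$-ary tree of depth $p$, where $b\ge2$. Then $Q(G,C)\ge(b-1)p=(b-1)\log_bN$, by the following standard argument.

The teacher keeps a vertex and a set of its children. A query in the subtree of one of these children discards that child. In every case, the leaves under the remaining children are equidistant from the query. When one child remains, the teacher moves down to it.

### 4.2 Upper Bounds

**Theorem 3** *Let $D\ge2$. Let $G$ be a strongly connected digraph of out-degree at most $D$, or a connected undirected graph of degree at most $D+1$, with arbitrary positive lengths. Then every class $C$ of size $N$ satisfies*

$$Q(G,C)\le\lfloor D\log_\mu N\rfloor+2 .$$

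**Proof** Query any vertex $r$, and assume $t\neq r$. Call an arc $(v,u)$ *tight* if $d(r,u)=d(r,v)+\ell(v,u)$. An undirected edge counts as two arcs.

The tight arcs form an acyclic digraph in which every vertex is reachable from $r$. At most $D+1$ tight arcs leave $r$, and at most $D$ leave any other vertex $v$. In the undirected case the latter holds because some neighbor of $v$ is closer to $r$.

Build $H$ from a root $r^-$ and three vertices $v^+,v^-,v$ for each $v\ne r$. Its arcs are $v^+\to v$ and $v^+\to v^-$, together with $v^-\to u^+$ for every tight arc $(v,u)$. Then $H$ satisfies the hypothesis of Theorem 1, and $C\setminus\{r\}$ is a set of sinks. Moreover,

$$t\in K(v^+)\iff d(r,v)+d(v,t)=d(r,t).$$

The cone $K(v^-)$ is $K(v^+)\setminus\{v\}$, and $K(v)=\{v\}$. So the query $v$ answers each of these three tests. Theorem 1 identifies $t$, and one more query gives SUCCESS. □

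**Corollary 4** *Fix $D\ge2$. In each of the following problems, the worst-case number of queries over instances with $n$ vertices is $D\log_\mu n\pm O(\log\log n)$.*

1. *Learning $V$ by distances in a strongly connected digraph with unit lengths and out-degree at most $D$.*
2. *Finding a hidden vertex, not necessarily a sink, by reachability tests in a rooted acyclic digraph of out-degree at most $D$.*
3. *Finding a hidden vertex in a tree of degree at most $D+1$, by asking on which side of an edge it lies.*

**Proof** The digraph of Theorem 2 has at most $(2i+1)N_i$ vertices. Take the largest $i$ for which this is at most $n$. Pad the tree with a path above the root, and direct the return arcs to the top of this path. The lower bound in (1) follows. Without the return arcs, Lemma 2 gives the lower bounds in (2) and (3).

The upper bound in (1) is Theorem 3. In (3), root the tree, so that edge queries become reachability tests. For (2) and (3), split each non-root vertex into $v^+,v^-,v$ as above. Run the strategy of Theorem 1, answering tests at these three vertices as if $t\ne v$. Its decision tree has depth at most $D\log_\mu n$.

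The output is correct unless $t$ is the root or a tested vertex. So $O(\log n)$ candidates remain. Repeat until their number is bounded in terms of $D$, and then eliminate them one at a time. These later rounds cost $O(\log\log n)$ tests. □

**Remark** With unit lengths, $n\le(D+2)^P$. So the bound of Theorem 3 is always $O(PD)$. For fixed $D$, it is exponentially smaller when the diameter is a power of $n$.

The strategy is a binary decision tree with at most $N$ leaves. The set $\Omega$ is given by a few linear inequalities, so the proof builds this tree with polynomially many arithmetic operations and comparisons. After this preprocessing, which the search of [FB] does not need, each query takes a constant number of operations.

## 5 Graphs with an Excluded Minor

In this section $G$ is undirected and its degree is unrestricted. We prove a converse to the uniform-set lower bound.

**Theorem 5** *For every $h\ge3$ there is a constant $c_h$ with the following property. Let $G$ have no $K_h$ minor, let $C$ be a class of size $N\ge2$, and put $U=U(G,C)$. Then*

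$$U\le Q(G,C)\le c_h\,U\,\frac{\log N}{\log U}.$$

Note that $U\ge2$, since every pair is uniform. We use linear programming duality and two published results.

- [Ma] There is $\beta=\beta(h)\ge1$ such that a simple graph with $m$ vertices and no $K_h$ minor has at most $\beta m$ edges.
- [HW] Consider a finite set system of VC-dimension less than $h$, a probability measure on its ground set, and $\eta>0$. Some set of at most $f(h,\eta)$ points meets every member of measure at least $\eta$, where $f$ depends only on $h$ and $\eta$.

The use of minors to control families of balls comes from [CEV, BT, BCE]. In particular, [BCE] proves a linear relation between packing balls and hitting them. Our sampling argument follows [CS], and our rounding argument follows [PR].

There is an additional difficulty here. The concepts at an unusual distance from a query may be too far from it as well as too close, so they need not form a ball. Step 2 below deals with this.

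**Lemma 3** *Let $G$ have no $K_h$ minor, let $\emptyset\ne A\subseteq V$, and let $\sigma:A\to\mathbb R$ satisfy $|\sigma(a)-\sigma(b)|\le d(a,b)$. There is a graph $\Gamma$ on $A$ with no $K_h$ minor in which every non-empty set*
$$I=\{a\in A:d(x,a)+\sigma(a)<r\},\qquad x\in V,\ r\in\mathbb R,$$
*induces a connected subgraph.*

**Proof** Multiply $\sigma$ by a number slightly below $1$, and then perturb it slightly. We may thus assume that $|\sigma(a)-\sigma(b)|<d(a,b)$ for $a\ne b$, and that for each $x$ the values $d(x,a)+\sigma(a)$ are distinct. Strict inequalities among these values are preserved, so each original set $I$ still has the stated form for a suitable $r$.

Let the *owner* of $x$ be the $a\in A$ that minimizes $d(x,a)+\sigma(a)$. Each $a$ owns itself. If $a$ owns $x$, it owns every vertex of a shortest path from $x$ to $a$. So the vertices owned by $a$ form a connected set. Contract these sets to obtain $\Gamma$.

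Let $a\in I$. Let $z$ lie on a shortest path from $x$ to $a$, and let $b$ own $z$. Then

$$d(x,b)+\sigma(b)\le d(x,z)+d(z,a)+\sigma(a)<r,$$

so $b\in I$. Thus the path gives a walk in $\Gamma[I]$ from the owner of $x$ to $a$. □

Put $\varepsilon=1/(6\beta h^2)$.

**Lemma 4** *In the setting of Theorem 5, let $X\subseteq C$ with $|X|\ge2$. Suppose that for every $v\in V$ there is a number $\rho(v)$ such that*
$$E_v=\{t\in X:d(v,t)\ne\rho(v)\}$$
*has at most $\varepsilon|X|$ elements. Then $X$ is covered by $O_h(U)$ of the sets $E_v$.*

**Proof** More than half of $X$ is at distance $\rho(v)$ from $v$. Hence $\rho(v)>0$, and $|\rho(u)-\rho(v)|\le d(u,v)$ for all $u,v$. Define

$$B_v=\{t\in X:d(v,t)<\rho(v)\}\subseteq E_v,\qquad S_t=\{v\in V:t\in B_v\}.$$

The set $S_t$ contains $t$ and is connected. Indeed, if $v\in S_t$ and $u$ follows $v$ on a shortest path to $t$, then $d(u,t)<\rho(v)-\ell(v,u)\le\rho(u)$.

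Say that $s,t\in X$ *conflict* if $S_s\cap S_t\ne\emptyset$, that is, if some $B_v$ contains both. Every element conflicts with itself.

*Step 1: conflicts are rare.* Let $\pi$ be a probability measure on $X$ with $\pi(B_v)\le\theta$ for all $v$. We claim that two independent samples conflict with probability at most $9\beta\theta$.

They coincide with probability at most $\theta$, since $t\in B_t$. Let $p$ be the probability that they are distinct and conflict. Draw $m=\lfloor1/(2\theta)\rfloor+2$ samples, and apply Lemma 3 to the set of samples with $\sigma=0$.

Given two distinct conflicting samples, fix a set $B_v$ containing both. With probability at least $1-(m-2)\theta\ge1/2$, it contains none of the other $m-2$ samples. The two are then adjacent in $\Gamma$, and different pairs of this kind give different edges. Therefore $\binom m2p/2\le\beta m$. This gives $p\le8\beta\theta$, and the claim follows.

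*Step 2: concepts that are too far.* Call $z\in V$ a *pit* if $\rho(u)>\rho(z)-\ell(z,u)$ for every neighbor $u$ of $z$. We claim that there are fewer than $h$ pits.

Suppose that $z_1,\dots,z_h$ are distinct pits. Draw $t_1,\dots,t_h$ independently and uniformly from $X$. By Step 1, the probability that two of them conflict, or that some $t_j$ lies in some $E_{z_i}$, is at most

$$\binom h2\,9\beta\varepsilon+h^2\varepsilon<1.$$

Fix a choice for which neither happens. The sets $S_{t_j}$ are then disjoint and connected, and they contain no $z_i$. Let $u$ follow $z_i$ on a shortest path to $t_j$. Then

$$d(u,t_j)=\rho(z_i)-\ell(z_i,u)<\rho(u),$$

so $u\in S_{t_j}$. Thus every $z_i$ has a neighbor in every $S_{t_j}$. This gives a $K_{h,h}$ minor and hence a $K_h$ minor, which proves the claim.

Let $X'$ be obtained from $X$ by deleting the sets $E_z$ for all pits $z$. It remains to cover $X'$, which we may assume non-empty.

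From any vertex $v$, follow edges along which $\rho$ drops by the full edge length. This walk ends at a pit $z$ with $d(v,z)+\rho(z)\le\rho(v)$. Hence $d(v,t)\le\rho(v)$ for every $t\in X'$, and so $E_v\cap X'=B_v\cap X'$. Consequently, *a subset of $X'$ in which no two distinct elements conflict is uniform.*

*Step 3: a fractional cover.* Let $\tau$ be the largest total mass of a non-negative measure on $X'$ that gives each $B_v$ mass at most $1$. It is finite, because $t\in B_t$. Normalize an optimal measure. By Step 1, two samples from it conflict with probability at most $p_0=9\beta/\tau$.

Draw $m=\lfloor1/p_0\rfloor+1$ samples, and delete one from each conflicting pair. The expected number left is at least $m-\binom m2p_0\ge m/2$. The remaining samples are distinct and form a uniform set. So $\tau\le18\beta U$.

By duality, there is a non-negative measure $\omega$ on $V$, of total mass $\tau$, with $\omega(S_t)\ge1$ for all $t\in X'$.

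*Step 4: rounding.* The system $\{S_t\}$ has VC-dimension less than $h$. Indeed, suppose it shatters a set $A$ of size $h$. Lemma 3 with $\sigma=-\rho$ then makes every pair in $A$ an edge of $\Gamma$, which is impossible.

For $i\ge0$ let $X_i=\{t\in X':2^i\le\omega(S_t)<2^{i+1}\}$. For each non-empty $X_i$, choose a maximal $A_i\subseteq X_i$ such that $\omega(S_a\cap S_b)\le2^i/(2\beta)$ for distinct $a,b\in A_i$.

Apply Lemma 3 to $A_i$ with $\sigma=0$. For each $v$, the size of $A_i\cap B_v$ is at most one more than the number of edges of $\Gamma$ inside it. Summing with the weights $\omega(v)$ gives

$$2^i|A_i|\le\sum_{a\in A_i}\omega(S_a)\le\tau+\sum_{ab\in E(\Gamma)}\omega(S_a\cap S_b)\le\tau+2^{i-1}|A_i| .$$

So $|A_i|\le2^{1-i}\tau$, and $\sum_i|A_i|\le4\tau$.

By maximality, every $t\in X_i$ satisfies $\omega(S_t\cap S_a)\ge\omega(S_a)/(4\beta)$ for some $a\in A_i$. For each $i$ and each $a\in A_i$, apply [HW] to the normalized restriction of $\omega$ to $S_a$, with $\eta=1/(4\beta)$.

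In total we obtain at most $4\tau f(h,\eta)=O_h(U)$ vertices, and they meet $S_t$ for every $t\in X'$. Their sets $E_v$, together with those of the pits, cover $X$. □

**Proof of Theorem 5** The lower bound is that of [FB]. Let $k=O_h(U)$ be an integer bounding the size of the covers in Lemma 4, with $k\ge\max\{4,U\}$. Let $X$ be the set of concepts consistent with the answers so far. While $|X|\ge2$, the student acts as follows.

If some query leaves fewer than $(1-\varepsilon)|X|$ candidates whatever the answer, the student asks it. This lowers $\ln|X|$ by at least $\varepsilon$.

Otherwise Lemma 4 applies. Order the cover greedily, each set containing as many new elements as possible. Query the corresponding vertices $v$ in this order until a distance differs from $\rho(v)$. Suppose this takes $j\le k$ queries. At most $|X|/\max\{2,j\}$ candidates remain, by the greedy order and because $\varepsilon<1/2$. Moreover, $j/\ln\max\{2,j\}\le k/\ln k$.

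Counting the final query, we get

$$Q(G,C)\le1+\max\{1/\varepsilon,\ k/\ln k\}\ln N=O_h(U\log N/\log U).\qquad\square$$

**Remark** In every undirected graph of degree $\Delta$ we have $U\le\Delta+1$. To see this, let $A$ be uniform with $|A|\ge3$. Let $\rho(v)>0$ be the distance from $v$ shared by all but at most one member of $A$, and choose $v$ minimizing $\rho$. Each member at distance $\rho(v)$ from $v$ is strictly closer to some neighbor $u$ of $v$, and so is the exceptional member for $u$. Hence $|A|-1\le\Delta$. On the other hand, $K_{1,\Delta}$ with distinct edge lengths has $U=2$.

**Example 2** The upper bound of Theorem 5 has the right order for every value of $U$, because $U=b$ in Example 1. One leaf under each child of the root gives a uniform set. Conversely, let $A$ be uniform with lowest common ancestor $v$. Suppose distinct $a,a'\in A$ lie under one child of $v$, and $a''\in A$ lies under another. These three have different distances from $a$, which is impossible. So $|A|\le b$.

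**Example 3** The theorem fails for general graphs. Take $N\ge4$ concepts, and for each pair of them a new vertex adjacent to both. Add one more vertex adjacent to all others, and use unit lengths. Any four concepts are split two against two by some query, so $U\le3$. Each query has an answer that excludes at most two concepts, so $Q(G,C)\ge N/2$.

## 6 Learning by Relative Distances

An RD query is a pair $(u,v)$ of vertices. The answer is SUCCESS if $v=t$. Otherwise it tells whether $d(u,t)$ is smaller than, equal to, or larger than $d(v,t)$. A variant for undirected graphs, with ties broken arbitrarily, is studied in [DGP].

Logarithmic searches in undirected graphs usually rely on a median [KKN, EKS], and that argument uses the symmetry of $d$. We use instead the dichotomy from voting theory between a Condorcet winner and a majority cycle.

**Theorem 6** *Let $k\ge3$, and let $\kappa>1$ satisfy $\kappa^{k-1}=\kappa+k-2$. Let $G$ be a strongly connected digraph of out-degree at most $k$, or a connected undirected graph of degree at most $k$. Then every class of size $N$ is RD-learnable with*

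$$\lfloor\log_\kappa N\rfloor+1\le(k-1)\log_{k-1}N+1$$

*queries. Conversely, for fixed $k$ and $D=k-1$, there are arbitrarily large trees of degree at most $k$, with positive lengths, in which learning $V$ needs $D\log_\mu n-O(\log\log n)$ RD queries.*

**Proof** Let $X$ be a candidate set with $|X|\ge2$, and put $A(u,v)=\{t\in X:d(u,t)<d(v,t)\}$. Say that $u$ *beats* $v$ if $|A(u,v)|>|X|/2$.

Suppose that some $v\in V$ is unbeaten. The sets $A(u,v)$, for the out-neighbors $u$ of $v$, cover $X\setminus\{v\}$. Any one of the queries $(u,v)$ detects the case $t=v$.

If every vertex is beaten, take a shortest cycle $v_1,v_2,v_3,\dots$ in which each vertex beats the next. It has length at least three, and $v_1$ does not beat $v_3$. By transitivity of $<$, the sets

$$X\setminus A(v_1,v_2),\qquad X\setminus A(v_2,v_3),\qquad A(v_1,v_3)$$

cover $X$.

In both cases we have at most $k$ sets, each of size at most $|X|/2$, and one query decides membership in any of them. Order them greedily and remove overlaps. This gives non-empty pieces $P_1,\dots,P_r$ of non-increasing size, which can be tested in turn.

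We show by induction on $q$ that if $|X|<\kappa^{q+1}$, then $q$ queries identify the target. Since $\kappa<2$, the case $q=0$ is trivial. Let $q\ge1$. If $r=1$, then $|X|=2$ and one query suffices.

Let $r\ge2$, and call $i\le r-1$ *large* if $|P_i|\ge\kappa^{q-i+1}$. The index $1$ is not large. If $i$ is not large, then $i\le q$, and $q-i$ queries suffice for $P_i$. So if no index is large, testing $P_1,\dots,P_{r-1}$ in turn succeeds, as $|P_r|\le|P_{r-1}|$.

Otherwise let $j+1$ be the first large index, so that $1\le j\le k-2$. Test $P_1,\dots,P_j$ in turn. If the target is in none of them, the number of candidates left is less than

$$\kappa^{q+1}-j\kappa^{q-j}\le\kappa^{q-j+1}.$$

Here we used $\kappa^{j+1}\le\kappa+j$. This holds with equality at $j=0$ and $j=k-2$, and hence between them by convexity. The induction hypothesis applies. One final query gives SUCCESS.

For the lower bound, take $T_{2i}$ from Definition 3, where $T_0$ is now a full binary tree with $iD$ leaves. It has at most $2iDN_i$ vertices. Make the edges undirected, with distinct powers of $2$ as lengths.

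No vertex is equidistant from two distinct vertices $u,v$. Hence comparing $u$ with $v$ tells only on which side of one edge the target lies. On the leaves, this is a cone test. By Lemma 2, at least $2iD$ leaves remain consistent with $iD-1$ comparisons. One of them has not occurred as the second vertex of a query, and for this target no SUCCESS has been given. So at least $iD$ queries are needed. □

## 7 Comparing the Bounds

For LBD in digraphs, Theorems 2 and 3 differ by one query for infinitely many $N$, and the leading constant is exact for every out-degree. Two gaps remain in the other settings.

1. **Undirected LBD.** For degree $\Delta\ge3$, Theorem 3 and Example 1 determine the leading constant within a factor smaller than $(\Delta-1)/(\Delta-2)$. This is sharp as $\Delta$ grows. We do not determine the constant for fixed $\Delta$.

2. **RD.** The two constants in Theorem 6 coincide for $k=3$, where both bounds are $(1+o(1))\log_\varphi n$. For larger $k$ their ratio is below $\ln k/\ln(k-1)$. The lower bound uses non-unit lengths.

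## References

[BCE] Bousquet N., Cames van Batenburg W., Esperet L., Joret G., Lochet W., Muller C., and Pirot F., "Packing and covering balls in graphs excluding a minor", *Combinatorica* 41, 2021.

[BIK] Ben-David S., Itai A., and Kushilevitz E., "Learning by distances", *Proc. 3rd Workshop on Computational Learning Theory*, 1990, pp. 232–245.

[BT] Bousquet N., and Thomassé S., "VC-dimension and Erdős–Pósa property", *Discrete Mathematics* 338, 2015.

[CDL] Courtiel J., Dorbec P., and Lecoq R., "Theoretical analysis of git bisect", arXiv:2312.13644.

[CEV] Chepoi V., Estellon B., and Vaxès Y., "Covering planar graphs with a fixed number of balls", *Discrete and Computational Geometry* 37, 2007.

[CS] Clarkson K., and Shor P., "Applications of random sampling in computational geometry, II", *Discrete and Computational Geometry* 4, 1989.

[DGP] Dereniowski D., Gordinowicz P., and Prałat P., "Edge and pair queries: random graphs and complexity", arXiv:2203.06006.

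[EKS] Emamjomeh-Zadeh E., Kempe D., and Singhal V., "Deterministic and probabilistic binary search in graphs", *Proc. STOC*, 2016; arXiv:1503.00805.

[FB] Fraiman R., and Ben-David S., "Algorithms for learning by distances", version of July 23, 2001.

[He] Hegedűs T., "Generalized teaching dimensions and the query complexity of learning", *Proc. COLT*, 1995, pp. 108–117.

[HW] Haussler D., and Welzl E., "ε-nets and simplex range queries", *Discrete and Computational Geometry* 2, 1987.

[KKN] Kim Y., Kumbhat M., Nagy Z. L., Patkós B., Pokrovskiy A., and Vizer M., "Identifying codes and searching with balls in graphs", arXiv:1405.7508.

[LMNT] Lu S., Martens W., Niewerth M., and Tao Y., "Optimal algorithms for multiway search on partial orders", *Proc. PODS*, 2022.

[Ma] Mader W., "Homomorphieeigenschaften und mittlere Kantendichte von Graphen", *Mathematische Annalen* 174, 1967.

[Mo] Moshkov M., "Conditional tests" (in Russian), *Problemy Kibernetiki* 40, 1983.

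[OT] Ódor G., and Thiran P., "Sequential metric dimension for random graphs", arXiv:1910.10116.

[PR] Pyrga E., and Ray S., "New existence proofs for ε-nets", *Proc. Symposium on Computational Geometry*, 2008.

[Se] Seager S., "A sequential locating game on graphs", *Ars Combinatoria* 110, 2013.

## 8 Appendix

We prove Lemma 1. Write $(y',x')=F_j(y,x)$. Each set $\Omega$ below is plainly closed under increasing either coordinate.

### The case $D=2$

Here $\lambda^2=\lambda+1$. Take $\Omega=\{y\ge1,\ x\ge\lambda\}$, which contains $(1,2)$. The only step is $j=1$. It gives $y'=x/\lambda\ge1$ and $x'\ge(1+\lambda)/\lambda=\lambda$.

### The case $D=3$

Here $\lambda^3=2+\sqrt3$ and $1.55<\lambda<1.56$. Take $\Omega=\Omega_1\cup\Omega_2$, where

$$\Omega_1=\{y\ge1,\ x\ge\lambda,\ x+y\ge1+\sqrt3\},$$
$$\Omega_2=\{y\ge\sqrt3/\lambda,\ x\ge\lambda,\ x+y\ge\sqrt3\,\lambda\}.$$

Then $(1,2)\in\Omega$, and all points of $\Omega$ satisfy $y\ge1$ and $x+y\ge\sqrt3\,\lambda$.

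For $j=1$ we get $y'\ge1$, $x'\ge(1+\lambda)/\lambda\ge\lambda$, and $x'+y'\ge(x+y+\lambda)/\lambda\ge1+\sqrt3$. So the image lies in $\Omega_1$.

For $j=2$ we get $y'\ge\sqrt3/\lambda$. The image lies in $\Omega_2$ provided that

$$\lambda^2x'\ge2+\sqrt3\qquad\text{and}\qquad\lambda^2(x'+y')\ge3+2\sqrt3 .$$

On $\Omega_1$, both follow from $\lambda^2y'=x+y$ and $\lambda^2x'\ge x+y+1$. On $\Omega_2$, we use $\lambda^2x'\ge2y+\lambda$ to get

$$\lambda^2x'\ge\frac{2\sqrt3}\lambda+\lambda>3.77>2+\sqrt3,$$
$$\lambda^2(x'+y')\ge\frac{2\sqrt3}\lambda+(1+\sqrt3)\lambda>6.469>3+2\sqrt3 .$$

In the last line, the middle expression is increasing for $\lambda\ge1.55$, and we evaluated it at $1.55$.

### The case $D\ge4$

Let $\Omega$ be defined by the four conditions

$$y\ge1,\qquad x\ge\lambda,\qquad(D-2)y+x\ge\mu-1,\qquad y+(D-2)x\ge\lambda(\mu-2).$$

It contains $(1,2)$, since $\mu<D+1$ and $\lambda<3/2$. We need three inequalities, which are verified below:

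$$(D-1)(j+\lambda)-1\ge(\mu-2)\lambda^{j+1}\qquad(1\le j\le D-2),\tag{1}$$

$$(D-1)(j-1+\lambda)+1\ge(\mu-1)\lambda^j\qquad(2\le j\le D-2),\tag{2}$$

$$\lambda\big((D-1)\mu-(D-2)\big)\ge\mu(\mu-1).\tag{3}$$

Since $\mu-2=D-1-1/\mu$ and $\lambda^{j+1}<\mu$, inequality (1) implies

$$j+\lambda\ge\lambda^{j+1}\qquad(0\le j\le D-2),\tag{4}$$

the case $j=0$ being trivial.

For every $j$ we have $\lambda^jy'\ge j-1+\lambda$ and $\lambda^jx'\ge j+\lambda$. So (4) gives the first condition, $y'\ge1$, for all $j\le D-1$.

Let $j\le D-2$. Then (4) gives the second condition, and (1) gives the fourth. For $j\ge2$, the third follows from (2). For $j=1$, it follows from

$$\lambda\big((D-2)y'+x'\big)\ge(D-2)x+y+\lambda\ge\lambda(\mu-1).$$

Let $j=D-1$. The third condition on $(y,x)$ gives $y'\ge\lambda(1-1/\mu)$ and $x'\ge\lambda$. The third condition on $(y',x')$ now follows from (3). The fourth follows from $1-1/\mu+D-2=\mu-2$.

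*Verification of (1)–(3) for $D=4$.* Here $4.791<\mu<4.792$ and $1.479<\lambda<1.48$, which give the following estimates.

| Inequality | Left side exceeds | Right side is below |
|---|---|---|
| (1), $j=1$ | 6.43 | 6.12 |
| (1), $j=2$ | 9.43 | 9.06 |
| (2), $j=2$ | 8.43 | 8.31 |
| (3) | 18.29 | 18.18 |

*Verification of (1)–(3) for $D\ge5$.* We have

$$1+2.1/D\le\lambda\le6^{1/5}<1.44 .$$

For $D\ge8$, the lower estimate follows from $e^{2.1}<8.2<\mu$. For $D=5,6,7$, the values of $(1+2.1/D)^D$ are below $5.78$, $6.06$ and $6.28$, while $\mu>D+0.8$.

In (1) and (2), the left side minus the right side is concave in $j$. So it suffices to check the endpoints.

At the lower endpoints we use $\mu<D+1$. Then (1) follows from $(D-1)(1+\lambda-\lambda^2)\ge1$, and (2) follows from $D(1+\lambda-\lambda^2)\ge\lambda$. Both hold because $1+\lambda-\lambda^2>0.36$.

For (1) at $j=D-2$, multiply by $\lambda$. The right side becomes $\mu(\mu-2)=(D-1)\mu-1<D^2-2$. The left side is at least

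$$\Big(1+\frac2D\Big)\Big(D^2-2D+2-\frac2D\Big)=D^2-2+\frac2D-\frac4{D^2}\ge D^2-2 .$$

For (2) at $j=D-2$, multiply by $\lambda^2$. The right side becomes $\mu(\mu-1)=D^2+D-1-D/\mu<D^2+D-1.8$. The left side is at least

$$\Big(1+\frac{4.2}D+\frac4{D^2}\Big)(D^2-3D+4.6)\ \ge\ D^2+D-4+\Big(0.2D+\frac{7.2}D\Big)\ \ge\ D^2+D-1.6 .$$

For (3), use $\lambda\ge1+2/D$, $\mu(\mu-1)=D\mu-1$ and $\mu>D+1-1/D$. The left side minus the right side is at least

$$\mu\Big(1-\frac2D\Big)-D+1+\frac4D\ \ge\ \frac1D>0 .\qquad\square$$
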